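# TrackLoRA: The Exact Worst-Case Rate at Which Low-Rank Adaptation Departs from Full Fine-Tuning with Linear Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA-Pro and AltLoRA imitate full fine-tuning one gradient at a time. We ask how closely any low-rank optimizer can imitate an entire run. Suppose the losses have curvature in $[\mu,\beta]$, where $\mu$ may be negative, and the full run uses a constant-coefficient linear method such as SGD, heavy ball or Nesterov momentum. Suppose also that its iterates stay within $\varepsilon$ of rank $r$. We show that evaluating the model only at adapters of rank $R\ge r$ has the same effect on worst-case error growth as stretching $[\mu,\beta]$ about its midpoint by the factor
$$\sqrt{1+\omega^2},\qquad \omega=\sqrt{R/r}-\sqrt{R/r-1}.$$
A randomized alternating method, TrackLoRA, comes arbitrarily close to the resulting growth rate. It uses two factor-gradient computations per step and memory linear in the layer width. When the rate exceeds one, no optimizer improves on it, even with full gradients, unlimited memory and a single fixed loss. This lower bound holds for large $r$ at fixed $R/r$, in layers of width at least $3R$, for up to $e^{\Omega(r^2)}$ steps and evaluations. In particular, for convex losses and a small learning rate $\eta_0$, the optimal worst-case gap grows by a factor $e$ about every $16R/(r\eta_0\beta)$ steps when $R\gg r$.

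## 1 Introduction

Low-Rank Adaptation (LoRA [1]) writes the update of a pretrained $k\times d$ matrix as a product $BA$ of thin factors. Its premise is that full fine-tuning would have produced a nearly low-rank update anyway. Even when this premise holds, training the factors need not reproduce that update.

One response is to make each adapter step resemble a full step. LoRA-Pro [2] matches the full gradient in least squares, but keeps momentum in $O(kd)$ memory. AltLoRA, due to Yu, Wang, Chen and Xue [3], alternates between the factors and projects momentum onto their changing subspaces, which restores the memory cost of LoRA. LoFT [4] uses related ideas.

These designs are optimal for a single step, and they leave two questions open. How close can an adapter stay to the full run over many steps? Does dense momentum help it stay closer?

We answer both in the worst case, for linear momentum methods. Full fine-tuning amplifies perturbations by a factor $\nu(\ell)$ per step, where $\ell=(\beta-\mu)/2$ and $\nu$ is an explicit function of the optimizer. For an adapter the corresponding factor is
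$$\nu_*=\nu\big(\ell\sqrt{1+\omega^2}\big).$$
The correction depends on the ranks only through $R/r$, and it is the same for every step size and momentum coefficient. Dense momentum does not improve it.

**Table 1: Comparison with existing work.** Here $s$ is a buffer width that does not depend on $k$, $d$ or the number of steps.

| Method | Memory | Relation to the full run |
|---|---|---|
| LoRA-Pro [2] | $O(kd)$ | one-step gradient matching |
| AltLoRA [3] | $O(R(k+d))$ | one-step gradient and momentum matching |
| Projector splitting [8] | $O(R(k+d))$ | trajectory bound for nearly tangent vector fields |
| TrackLoRA | $O((R+s)(k+d))$ | trajectory bound with growth factor approaching $\max\{1,\nu_*\}$ |

Our contributions, under Assumptions 1 and 2 below, are the following.

- **Two rank reductions.** We give a randomized rank-$R$ map that expands expected squared distances to rank-$r$ matrices by at most $1+\omega^2$, which is asymptotically optimal (Theorem 1). We also show that one AltLoRA sweep from a fresh Gaussian factor of random width has the optimal order of expansion, whereas the truncated SVD does not (Theorem 2).
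- **An upper bound.** TrackLoRA follows the full run with root-mean-square error $O(\varepsilon\rho^t)$, for any chosen $\rho>\max\{1,\nu_*\}$ and a large enough buffer (Theorem 3).
- **A matching lower bound.** For $1<\rho<\nu_*$, large rank and wide layers, every optimizer suffers error $\Omega(\varepsilon\rho^N)$ after $N$ steps on some fixed loss, unless the number of steps or evaluations is exponential in $r^2$ (Theorem 4).

## 2 Preliminary

We absorb the pretrained matrix into the loss, so $W\in\mathbb R^{k\times d}$ denotes the update. Let $L_t$ be the loss on the $t$-th minibatch. The sequence of losses is arbitrary, but is fixed before the adapter's random choices are made.

Full fine-tuning starts from $X_t=0$ for $t\le0$ and runs
$$W_t=\sum_{j=0}^{p-1}c_jX_{t-j},\qquad X_{t+1}=\sum_{j=0}^{p-1}a_jX_{t-j}-\eta\nabla L_t(W_t), \tag{1}$$
with real coefficients, $\eta>0$ and $c_0\ne0$. We require that the polynomials
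$$a(z)=z^p-\sum_j a_jz^{p-1-j},\qquad c(z)=\sum_jc_jz^{p-1-j}$$
have no common nonzero root. The main examples are these.

- SGD has $a(z)=z-1$ and $c(z)=1$.
- The full-rank counterpart of AltLoRA is $M\leftarrow bM+(1-b)\nabla L_t(W)$, $W\leftarrow W-\eta_0M$, with $0\le b<1$. It has $a(z)=(z-1)(z-b)$, $c(z)=z$ and $\eta=\eta_0(1-b)$. Decoupled weight decay only moves the root $1$.
- Nesterov momentum has the same $a$, with $c(z)=(1+b)z-b$.

In the first two examples $X_t=W_t$.

**Assumption 1 (Curvature).** Let $\mu<\beta$, $m=(\beta+\mu)/2$ and $\ell=(\beta-\mu)/2$. Each map $W\mapsto\nabla L_t(W)-mW$ is $\ell$-Lipschitz.

For twice differentiable losses, this says that the Hessian has its spectrum in $[\mu,\beta]$. Taking $\mu=-\beta$ allows every $\beta$-smooth nonconvex loss.

**Assumption 2 (Low-rank premise).** For $t\le N$, both $X_t$ and $W_t$ are within Frobenius distance $\varepsilon$ of a matrix of rank at most $r$.

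**Definition 1.** A *rank-$R$ optimizer* is a randomized procedure that adaptively requests $L_t(W)$ and $\nabla L_t(W)$ at matrices of rank at most $R$, and outputs estimates $\widehat W_t$ of rank at most $R$. Its memory and computation are unrestricted.

Factor gradients are functions of the full gradient, so this definition includes LoRA, LoRA-Pro, AltLoRA and their Adam variants.

**Definition 2.** For $u>0$, let
$$\nu(u)=\max\{|z|:\ a(z)+\eta h\,c(z)=0\text{ for some }h\in\mathbb C\text{ with }|h-m|\le u\}.$$

Two full runs on the same losses separate at worst at rate $\nu(\ell)$. This is the classical complex stability radius calculation [18, 19], recalled in Appendix D.1.

**Notation.** The norm $\|\cdot\|$ is the Frobenius norm, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. We write
$$\chi=R/r\ge1,\qquad \omega=\sqrt\chi-\sqrt{\chi-1},\qquad K=1+\omega^2,\qquad \ell_*=\ell\sqrt K,\qquad \nu_*=\nu(\ell_*).$$
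Thus $K=2$ when $R=r$, and $K-1\sim r/(4R)$ as $R/r\to\infty$. A $p\times p$ matrix acts on a $p$-tuple of matrices by taking linear combinations.

## 3 Methodology

### 3.1 Choosing the Adapter at Which to Evaluate the Gradient

Suppose $X$ estimates an unknown matrix $W$ of rank $r$. We need a rank-$R$ adapter close to $W$, and the adapter closest to $X$ is a poor choice. Take $X=I_{R+r}$, and let $W$ equal $1+\sqrt\chi$ on the $r$ diagonal entries that the truncated SVD discards. Truncation then increases the squared distance to $W$ by more than the factor $1+\sqrt{r/R}$ (compare [13]).

We use firm thresholding [14] followed by unbiased sampling of singular components [15], with a particular coupling of their parameters. If $\operatorname{rank}X\le R$, set $\mathcal T_R(X)=X$. Otherwise write an SVD $X=\sum_i\sigma_iu_iv_i^\top$ and put
$$f_i=\min\{\sigma_i,\ K(\sigma_i-\theta/2)_+\},\qquad \pi_i=\min\{1,f_i/\theta\},\qquad z_i=\max\{f_i,\theta\}.$$
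Choose $\theta>0$ so that $\sum_i\pi_i=R$. This is possible because the sum is continuous in $\theta$, tends to $\operatorname{rank}X$ as $\theta\to0$, and vanishes for large $\theta$. Draw a set $J$ of $R$ indices with $\Pr(i\in J)=\pi_i$, and return
$$\mathcal T_R(X)=\sum_{i\in J}z_iu_iv_i^\top.$$

**Theorem 1.** *For every $X$ and every $W$ of rank at most $r$,*
$$\mathbb E\|\mathcal T_R(X)-W\|^2\le(1+\omega^2)\|X-W\|^2.$$
*For any integer $R<n\le\min(k,d)$, no randomized map into matrices of rank at most $R$ has such a bound with a constant below $1+\frac{r(n-R)}{n(n-r)}$. The best of these lower bounds tends to $1+\omega^2$ as $r\to\infty$ with $\chi$ fixed and $\min(k,d)\ge3R$.*

### 3.2 Keeping Momentum in Low-Rank Memory

The optimizer state must also be compressed, using only factor gradients. Given $Y$ and a width $s$, draw $j$ uniformly from $\{s+1,\dots,2s\}$ and a standard Gaussian matrix $\Omega\in\mathbb R^{d\times j}$. Define
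$$\mathcal C_s(Y)=\operatorname{Proj}_{\operatorname{col}(Y\Omega)}Y.$$
This is the randomized range finder [16] with a random width. It is also one AltLoRA sweep on $\frac12\|BA-Y\|^2$, with unit step and pseudoinverses, that starts at $B=0$, $A=\Omega^\top$ and updates $B$ first.

**Theorem 2.** *If $s\ge6q\ge6$, then for every $Y$ and every $M$ of rank at most $q$,*
$$\mathbb E\|\mathcal C_s(Y)-M\|^2\le(1+4q/s)\|Y-M\|^2.$$

The usual range-finder bounds control the distance to $Y$. Theorem 2 controls the distance to an unknown low-rank target, which is what repeated compression requires.

Compressing weights and momentum separately could destroy cancellations between their errors. We therefore compress in coordinates adapted to the optimizer. Put $\xi_t=(X_t,\dots,X_{t-p+1})$ and $\mathsf c=(c_0,\dots,c_{p-1})^\top$. Let $\mathsf A$ be the companion matrix with first row $(a_j-\eta mc_j)_j$ and ones on the subdiagonal. Then (1) reads
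$$W_t=\mathsf c^\top\xi_t,\qquad \xi_{t+1}=\mathsf A\xi_t-\eta e_1\big(\nabla L_t(W_t)-mW_t\big). \tag{2}$$

**Lemma 1.** *For every $\rho>\nu_*$ there is a positive definite $P\in\mathbb R^{p\times p}$ such that, writing $|v|_P^2=v^\top Pv$,*
$$|\mathsf Av-\eta e_1u|_P^2+\ell_*^2(\mathsf c^\top v)^2\le\rho^2|v|_P^2+u^2\qquad(v\in\mathbb R^p,\ u\in\mathbb R). \tag{3}$$

> **Algorithm 1: TrackLoRA**
>
> **Input:** the coefficients of (1); $\mu,\beta$; ranks $r\le R$; width $s\ge6pr$; the matrix $T=P^{1/2}$.
>
> Initialize $S=(S_1,\dots,S_p)=0$, stored in factored form. For $t=0,1,\dots$:
>
> 1. Set $\widehat\xi_t=T^{-1}S$ and output $\widehat W_t=\mathcal T_R(\mathsf c^\top\widehat\xi_t)$.
> 2. Define, without forming it, $Y=T\big[\mathsf A\widehat\xi_t-\eta e_1(\nabla L_t(\widehat W_t)-m\widehat W_t)\big]$.
> 3. Set $S_i=\mathcal C_s(Y_i)$ for $i=1,\dots,p$.
>
> Each iteration uses fresh randomness.

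**Time Complexity and Space Complexity.** For fixed $p$, an iteration needs one $B$-gradient and one $A$-gradient, both at padded factorizations of $\widehat W_t$. It uses $O((R+s)(k+d))$ memory and $O((R+s)^2(k+d))$ further operations (Appendix C). The law of the iterates depends only on matrix products, so the method is transformation-invariant in distribution.

## 4 Theoretical Analysis

### 4.1 Following Full Fine-Tuning

**Theorem 3.** *Let Assumptions 1 and 2 hold. Fix $\rho>\nu_*$ and $s\ge6pr$, and put $\kappa=\sqrt{1+4pr/s}$. For all $t\le N$, Algorithm 1 satisfies*
$$\|\widehat W_t-W_t\|_{L^2}\le C\varepsilon\sum_{j=0}^{t}(\kappa\rho)^j,$$
*where $C$ depends only on the coefficients of (1) and on $\mu,\beta,\chi,\rho$.*

A buffer of width $s=O(pr/\gamma)$ therefore loses at most a factor $1+\gamma$ per step, for $0<\gamma\le1$. If $\nu_*<1$, a large enough $s$ keeps the error at $O(\varepsilon)$ for the whole run. If $\varepsilon=0$, the full run is reproduced exactly.

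The bound does not involve the layer width, the size of the gradients or the singular values of the iterates. The algorithm does not need to know $\varepsilon$.

The same proof covers several layers, each of which has rank budgets $r$ and $R$. Apply $\mathcal T_R$ and $\mathcal C_s$ layer by layer and sum the inequalities of Theorems 1 and 2, reading both assumptions in the joint Frobenius norm.

### 4.2 No Optimizer Does Better

**Theorem 4.** *Fix the coefficients of (1), $\mu<\beta$, the ratio $\chi=R/r$, and $1<\rho<\nu_*$. There is $c_*>0$, depending only on these, with the following property. Let $r\ge1/c_*$, $\min(k,d)\ge3R$, $N\ge2p$ and $\varepsilon>0$. For every rank-$R$ optimizer making at most $Q$ requests, there is a single loss $L_0=L_1=\dots=L$ satisfying Assumptions 1 and 2 for which*
$$\Pr\big(\|\widehat W_N-W_N\|\ge c_*\varepsilon\rho^N\big)\ge1-4(Q+1)(N+1)e^{-c_*r^2}.$$

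In this regime, Theorems 3 and 4 identify $\nu_*$ as the optimal growth factor whenever $\nu_*>1$. An adapter within $\varepsilon$ of $W_N$ always exists. The obstruction is that evaluations at low-rank points do not reveal where it is. Storing a dense momentum, as LoRA-Pro does, cannot remove this obstruction.

### 4.3 The Rate for the Momentum Rule of AltLoRA

**Corollary 1.** *Consider the heavy-ball example of Section 2, with learning rate $\eta_0$ and momentum $b$. Suppose $\mu\le0$ and $\eta_0\ell_*\le(1-b)/(1+b)$. Then $\nu_*$ is the root greater than $1$ of*
$$(\nu-1)(\nu-b)=\eta_0(1-b)(\ell_*-m)\,\nu. \tag{4}$$
*In particular, for convex losses ($\mu=0$) and $\eta_0\beta\le(1-b)/2$,*
$$\log\nu_*=\big(1+O(r/R)\big)\frac{\eta_0\beta r}{16R}.$$

In this convex setting $\nu(\ell)=1$, so full fine-tuning has no exponential instability of its own. The exponential growth comes entirely from the rank constraint, and it is present at every finite ratio $R/r$. To leading order, momentum does not change its rate.

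## 5 Conclusion

For linear momentum methods, the worst-case cost of low-rank evaluation is a stretch of the curvature interval by $\sqrt{1+\omega^2}$. Alternating projections with low-rank momentum approach this limit when they are randomized and designed to control the distance to the unknown run.

The results have several limits. They do not cover Adam as the reference optimizer, and we report no experiments. In the convex setting of Corollary 1, making the compression loss a fixed small fraction of $\log\nu_*$ takes a buffer of width of order $R/(\eta_0\beta)$ in our bound, which is large for small steps. The lower bound is asymptotic in $r$. It concerns absolute error, and its fixed loss produces a run with a large rank-one component.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[2] Z. Wang, J. Liang, R. He, Z. Wang, T. Tan. LoRA-Pro: Are low-rank adapters properly optimized? ICLR, 2025.

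[3] X. Yu, Y. Wang, J. Chen, L. Xue. AltLoRA: Towards better gradient approximation in low-rank adaptation with alternating projections. arXiv:2505.12455.

[4] N. Tastan, S. Laskaridis, M. Takáč, K. Nandakumar, S. Horváth. LoFT: Low-rank adaptation that behaves like full fine-tuning. arXiv:2505.21289.

[5] W. Shen et al. MLorc: Momentum low-rank compression for memory efficient large language model adaptation. arXiv:2506.01897.

[6] A. J. Almansoori et al. Beyond SGD, without SVD: Proximal subspace iteration LoRA with Kronecker-structured preconditioning. arXiv:2602.16456.

[7] O. Koch, C. Lubich. Dynamical low-rank approximation. SIAM J. Matrix Anal. Appl., 2007.

[8] E. Kieri, C. Lubich, H. Walach. Discretized dynamical low-rank approximation in the presence of small singular values. SIAM J. Numer. Anal., 2016.

[9] H. Y. Lam, G. Ceruti, D. Kressner. Randomized low-rank Runge–Kutta methods. Preprint, 2024.

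[10] M. Bachmayr, M. Dolbeault, P. Sachsenmaier. Iterative thresholding low-rank time integration. arXiv:2507.15848.

[11] M. Dolbeault, P. Sachsenmaier, F. Zoccolan. Accurate rank-controlled step-truncation methods for matrix differential equations. arXiv:2611.29710.

[12] H. Liu, R. F. Barber. Between hard and soft thresholding: Optimal iterative thresholding algorithms. arXiv:1804.08841.

[13] J. Shen, P. Li. A tight bound of hard thresholding. JMLR, 2018.

[14] H.-Y. Gao, A. Bruce. WaveShrink with firm shrinkage. Statistica Sinica, 1997.

[15] H. Wang et al. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.

[16] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[17] M. Dereziński, F. Liang, Z. Liao, M. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. NeurIPS, 2020.

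[18] D. Hinrichsen, A. Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. Systems Control Lett., 1986.

[19] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[20] P. Gahinet, P. Apkarian. A linear matrix inequality approach to $H_\infty$ control. Int. J. Robust Nonlinear Control, 1994.

[21] J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom., 1973.

[22] D. Azagra, E. Le Gruyer, C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.

[23] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.

[24] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740.

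[25] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274.

[26] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. arXiv:2207.01789.

[27] T. Cai, A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. IEEE Trans. Inf. Theory, 2014.

## A Related Work

**Approximating full fine-tuning.** LoRA-Pro, AltLoRA and LoFT [2–4] align gradients or optimizer states at each step, and LoFT recovers the full optimizer at full rank. MLorc [5] compresses momentum with a randomized SVD. The work [6] connects alternating LoRA updates to subspace iteration. Our criterion is the distance between whole trajectories at ranks far below the layer width.

**Low-rank time integration.** Dynamical low-rank approximation [7] also projects the vector field at each instant. Its robust error bounds assume that the discarded component is small [8]. Randomized sketches are used for time stepping in [9]. The closest trajectory guarantees are [10, 11], which compare computed ranks with the best approximation ranks of the exact solution. We know of no published result that determines the optimal error growth rate over all algorithms.

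**Thresholding.** Liu and Barber [12] showed that shrinkage improves the dependence on the rank ratio from $\sqrt{r/R}$ to $r/R$. They found the optimal deterministic operators for their relative concavity criterion. Theorem 1 is a randomized counterpart for expansion of distances. Other rank requirements for minimization appear in [25, 26], and expressions of the form $\sqrt t-\sqrt{t-1}$ occur in the sharp restricted isometry analysis of [27]. The fact that a Gaussian range finder acts on average like ridge shrinkage [17] suggested Theorem 2.

**Control and interpolation.** The feedback description of optimizers comes from [19], and Lemma 1 is standard robust control. Constructing hard functions by interpolation and hiding directions by rotation are established techniques in oracle complexity; see [24].

## B The Proofs for Section 3

### B.1 Proof of Theorem 1

Let $\alpha=\chi+\sqrt{\chi^2-\chi}\ge1$. Then
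$$\alpha^2=\chi(2\alpha-1),\qquad \omega^2=\frac1{2\alpha-1},\qquad K=\frac{2\alpha}{2\alpha-1}. \tag{5}$$

**Upper bound.** We may assume $\operatorname{rank}X>R$. Since $\pi_iz_i=f_i$, expanding the squares gives
$$(2\alpha-1)\big(\mathbb E\|\mathcal T_R(X)-W\|^2-K\|X-W\|^2\big)=\sum_i\big[(2\alpha-1)\pi_iz_i^2-2\alpha\sigma_i^2\big]+2\langle G,W\rangle-\|W\|^2, \tag{6}$$
where $G=\sum_ig_iu_iv_i^\top$ and
$$g_i=2\alpha\sigma_i-(2\alpha-1)f_i=\begin{cases}2\alpha\sigma_i,&\sigma_i\le\theta/2,\\ \alpha\theta,&\theta/2\le\sigma_i\le\alpha\theta,\\ \sigma_i,&\sigma_i\ge\alpha\theta.\end{cases}$$
By the Eckart–Young theorem, $2\langle G,W\rangle-\|W\|^2$ is at most the sum of the $r$ largest $g_i^2$. That sum is at most
$$r\alpha^2\theta^2+\sum_i(\sigma_i^2-\alpha^2\theta^2)_+.$$
By (5), $r\alpha^2=(2\alpha-1)\sum_i\pi_i$. Hence (6) is at most $\sum_i\Gamma(\sigma_i)$, where, dropping indices,
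$$\Gamma(\sigma)=(2\alpha-1)\pi(z^2+\theta^2)-2\alpha\sigma^2+(\sigma^2-\alpha^2\theta^2)_+.$$
We check that $\Gamma\le0$.

1. If $\sigma\le\theta/2$, then $\pi=0$ and $\Gamma=-2\alpha\sigma^2$.
2. If $\theta/2\le\sigma\le\alpha\theta$ and $f\le\theta$, then $\pi(z^2+\theta^2)=2\theta f$ and $(2\alpha-1)f=\alpha(2\sigma-\theta)$. So $\Gamma=-2\alpha(\sigma-\theta)^2$.
3. If $\sigma\ge\alpha\theta$, then $\pi=1$ and $z=\sigma$. So $\Gamma=-(\alpha-1)^2\theta^2$.
4. On the remaining interval, $\pi=1$ and $z=K(\sigma-\theta/2)$. There $\Gamma$ is a quadratic with leading coefficient $2\alpha(K-1)>0$. Its endpoints fall under cases 2 and 3, so it is nonpositive throughout.

**Lower bound.** Let $X=(r/n)I_n$, padded with zeros. Let $W$ project onto a uniformly random set of $r$ of these $n$ coordinates. Then $\mathbb EW=X$ and $\mathbb E\|W-X\|^2=r(1-r/n)$. Any $\widehat W$ of rank at most $R$ that is independent of $W$ satisfies
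$$\mathbb E\|\widehat W-W\|^2\ge r(1-r/n)+(r/n)^2(n-R).$$
The ratio of the two quantities is $1+\varphi(n/r)$, where
$$\varphi(x)=\frac{x-\chi}{x(x-1)}. \tag{7}$$
If $\chi>1$, then $\alpha\in(\chi,2\chi)$ and (5) gives $\varphi(\alpha)=\omega^2$. If $\chi=1$, then $\varphi(x)\to1=\omega^2$ as $x\downarrow1$. This proves the last claim. ∎

### B.2 Proof of Theorem 2

For a fixed width $j$, write $Y_\perp=Y-\operatorname{Proj}_{\operatorname{col}(Y\Omega)}Y$ and $\Lambda_j(Y)=\mathbb E\|Y_\perp\|^2$. We first show that, for $j\ge3$ and every unit vector $v$,
$$\mathbb E\|Y_\perp v\|^2\le\frac{\Lambda_{j-1}(Y)}{j-2}. \tag{8}$$

The vector $g=\Omega^\top v$ is independent of $(I-vv^\top)\Omega$. Condition on $g$, and rotate the columns of $\Omega$ so that $g=\|g\|e_1$. With $Y'=Y(I-vv^\top)$, the columns of $Y\Omega$ are then distributed as
$$\|g\|Yv+Y'o_1,\quad Y'o_2,\quad\dots,\quad Y'o_j,$$
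for independent standard Gaussian vectors $o_i$. Therefore
$$\|Y_\perp v\|\le\frac{\operatorname{dist}\big(Y'o_1,\operatorname{span}(Y'o_2,\dots,Y'o_j)\big)}{\|g\|}.$$
The squared numerator has mean $\Lambda_{j-1}(Y')$, and $\mathbb E\|g\|^{-2}=1/(j-2)$.

The squared numerator also has the law of $\min_{x:\,x_1=1}\sum_i\sigma_i(Y')^2\langle g_i,x\rangle^2$, with independent standard Gaussian $g_i\in\mathbb R^j$. This expression is nondecreasing in each singular value, and $\sigma_i(Y')\le\sigma_i(Y)$. Thus $\Lambda_{j-1}(Y')\le\Lambda_{j-1}(Y)$, which proves (8).

Now put $D=\|Y-M\|$ and $\Lambda_j=\Lambda_j(Y)$. Let the columns of $V$ be an orthonormal basis of the row space of $M$. Orthogonality of the projection gives
$$\|Y-Y_\perp-M\|^2=D^2-\|Y_\perp\|^2+2\langle M,Y_\perp\rangle,$$
$$\langle M,Y_\perp\rangle=\|Y_\perp V\|^2+\langle(M-Y)V,Y_\perp V\rangle\le\|Y_\perp V\|^2+D\|Y_\perp V\|.$$
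For $j>s$, let $x=(j-2)/q-2$, so that $x\ge s/(2q)$. Use $2D\|Y_\perp V\|\le x\|Y_\perp V\|^2+D^2/x$, and apply (8) to each column of $V$. This gives
$$\mathbb E\|Y-Y_\perp-M\|^2\le(1+2q/s)D^2+\Lambda_{j-1}-\Lambda_j.$$
When we average over $j=s+1,\dots,2s$, the differences telescope and contribute at most $\Lambda_s/s$.

Finally, the Gaussian range-finder bound [16, proof of Theorem 10.5] states that, for $s\ge q+2$,
$$\Lambda_s\le\Big(1+\frac q{s-q-1}\Big)\sum_{i>q}\sigma_i(Y)^2.$$
Hence $\Lambda_s\le2D^2$, and the total factor is at most $1+(2q+2)/s\le1+4q/s$. ∎

### B.3 Proof of Lemma 1

We use the discrete-time bounded real lemma [20]. Let $F$ be a real matrix with spectral radius below $1$, and let $f,g$ be real vectors with $\max_{|z|=1}|g^\top(zI-F)^{-1}f|<1$. Then some $P'\succ0$ satisfies
$$|Fv+fu|_{P'}^2+(g^\top v)^2\le|v|_{P'}^2+u^2\quad\text{for all }v,u.$$

The characteristic polynomial of $\mathsf A$ is $a+\eta mc$, so its spectral radius is below $\rho$. Also,
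$$\eta\,\mathsf c^\top(zI-\mathsf A)^{-1}e_1=\frac{\eta c(z)}{a(z)+\eta mc(z)}.$$
Let $|z|=\rho$. If $c(z)=0$, this expression vanishes. Otherwise it equals $1/(m-h)$ with $h=-a(z)/(\eta c(z))$, and $|h-m|>\ell_*$ because $\rho>\nu(\ell_*)$.

Apply the bounded real lemma with $F=\mathsf A/\rho$, $f=-\eta e_1/\rho$ and $g=\ell_*\mathsf c$, and take $P=P'/\rho^2$. ∎

## C Appendix for Algorithm 1

**Factor gradients.** Let $\widehat W_t=BA$ and $G=\nabla L_t(\widehat W_t)$. Each $Y_i$ is a known factored matrix plus a multiple of $G$. The same $\Omega$ can serve all $i$.

1. The factors $[B,\,0]$ and $[A;\,\Omega^\top]$ have product $\widehat W_t$. The gradient in the first factor contains $G\Omega$. This gives each $Y_i\Omega$, and hence an orthonormal basis $Q_i$ of its column space.
2. The factors $[B,\,Q_1,\dots,Q_p]$ and $[A;\,0]$ also have product $\widehat W_t$. The gradient in the second factor contains each $Q_i^\top G$. This gives $S_i=Q_i(Q_i^\top Y_i)$.

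**Thresholding.** The matrix $\mathsf c^\top\widehat\xi_t$ has rank at most $2ps$, so thin QR factorizations yield its SVD. To sample $J$, partition $[0,R)$ into half-open intervals of lengths $\pi_i$. Select those that meet $u+\mathbb Z$, where $u$ is uniform on $[0,1)$.

**The matrix $P$.** Inequality (3) is a semidefinite constraint of size $p+1$, solved once before training.

## D The Proofs for Section 4

### D.1 The Sensitivity of Full Fine-Tuning

Lemma 1 holds with $\ell$ in place of $\ell_*$ for any $\rho>\nu(\ell)$. Applied entrywise to the difference of two runs of (2), it shows that they separate as $O(\rho^t)$.

Conversely, let $(h,\lambda)$ attain the maximum defining $\nu(\ell)$, and identify a plane of matrices with $\mathbb C$. For any $\Delta$ in this plane, a reflection scaled by $|h-m|\le\ell$ maps $\Delta$ to $(h-m)\Delta$. Hence there are quadratic losses satisfying Assumption 1 for which $X_t=\lambda^t$ and $X_t=0$ both obey the recursion (1).

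### D.2 Proof of Theorem 3

For a tuple of matrices, let $\|\xi\|_P^2=\sum_i\|(T\xi)_i\|^2$. Put
$$E_t=\big(\mathbb E\|\widehat\xi_t-\xi_t\|_P^2\big)^{1/2},\qquad y_t=\|\mathsf c^\top\widehat\xi_t-W_t\|_{L^2}.$$
Inequality (3) extends to tuples by summing over matrix entries. Taking $u=0$ gives $\ell_*y_t\le\rho E_t$.

The full run does not depend on the algorithm's randomness. We may therefore condition on the past and apply Theorem 1 with a best rank-$r$ approximation of $W_t$ as the target. This yields
$$\|\widehat W_t-W_t\|_{L^2}\le\sqrt K(y_t+\varepsilon)+\varepsilon\le\sqrt K(y_t+2\varepsilon). \tag{9}$$

Let $\xi'=T^{-1}Y$ be the new state before compression. By (2),
$$\xi'-\xi_{t+1}=\mathsf A(\widehat\xi_t-\xi_t)-\eta e_1U,\qquad U=\nabla L_t(\widehat W_t)-\nabla L_t(W_t)-m(\widehat W_t-W_t).$$
Assumption 1 and (9) give $\|U\|_{L^2}\le\ell_*(y_t+2\varepsilon)$. Hence, by (3),
$$\mathbb E\|\xi'-\xi_{t+1}\|_P^2\le\rho^2E_t^2+\ell_*^2\big[(y_t+2\varepsilon)^2-y_t^2\big]\le(\rho E_t+2\ell_*\varepsilon)^2.$$

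Replace each component of $\xi_{t+1}$ by a best rank-$r$ approximation, and call the result $\bar\xi$. Then $\|\bar\xi-\xi_{t+1}\|_P\le\varepsilon':=\varepsilon\sqrt{p\|P\|_{\rm op}}$, and each component of $T\bar\xi$ has rank at most $pr$. Apply Theorem 2 to every component, with $q=pr$ and target $(T\bar\xi)_i$. We obtain
$$E_{t+1}\le\kappa(\rho E_t+2\ell_*\varepsilon+\varepsilon')+\varepsilon'.$$
Since $E_0=0$ and $\kappa\le2$,
$$E_t\le(4\ell_*\varepsilon+3\varepsilon')\sum_{j<t}(\kappa\rho)^j.$$
Substituting $y_t\le\rho E_t/\ell_*$ into (9) completes the proof. ∎

### D.3 Proof of Theorem 4

We use two published results.

**Extension theorem [21, 22].** Let values $f_x$ and vectors $g_x$ be given on an arbitrary subset of a Euclidean space. Suppose that all pairs satisfy
$$\Big|f_x-f_y-\tfrac12\langle g_x+g_y,x-y\rangle\Big|\le\tfrac14\|x-y\|^2-\tfrac14\|g_x-g_y\|^2. \tag{10}$$
Then some function on the whole space, with $1$-Lipschitz gradient, has these values and gradients.

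**Concentration [23].** If $f$ is $1$-Lipschitz on the unitary group $U(n')$ in the Frobenius norm, then under Haar measure $\Pr(|f-\mathbb Ef|>x)\le2e^{-c'n'x^2}$, for an absolute constant $c'>0$.

The full run will grow along complex multiples of a random projection. The mean of that projection is a multiple of the identity, which no rank-$R$ point can approach. This leaves room to alter the gradient on the run without changing the answer to any likely request. One extra coordinate serves as a clock, so that a single loss can act differently at each step.

**Step 1: Parameters.** By continuity of polynomial roots, there are $h,\lambda\in\mathbb C$ with
$$|h-m|<\ell_*,\qquad |\lambda|>\rho,\qquad a(\lambda)+\eta h\,c(\lambda)=0.$$
Since $a$ and $c$ have no common nonzero root, $c(\lambda)\ne0$.

By the remarks after (7), we can choose $\alpha\in(\chi,2\chi]$, $\gamma\in(0,1/3)$ and $\sigma\in(0,\ell/2)$ such that, with $\ell'=\ell-2\sigma$,
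$$|h-m|^2<(1-3\gamma)\,\ell'^2\,(1+\varphi(\alpha)). \tag{11}$$
Let $r_0$ be the largest even integer below $r$, and let $n=2\lceil\alpha r/2\rceil$. For large $r$ we have $R<n<3R$.

The rescaling $L\mapsto x^2L(\cdot/x)$ preserves Assumption 1 and multiplies the run by $x$. We may therefore take $\varepsilon=\sqrt n$.

**Step 2: The hidden plane.** Identify $\mathbb R^n$ with $\mathbb C^{n/2}$. Regard complex-linear maps as real matrices in the upper-left $n\times n$ block of $\mathbb R^{k\times d}$. Let $I$ be the identity on this block, and let $E$ be the matrix unit at position $(n+1,n+1)$.

Let $\Pi$ be a Haar-random complex orthogonal projection of real rank $r_0$, and put
$$\Xi=\Pi-\frac{r_0}nI,\qquad V=\|\Xi\|^2=r_0\Big(1-\frac{r_0}n\Big).$$
The random plane $\mathcal H=\mathbb C\,\Xi$ is orthogonal to the fixed space $\mathcal U=\mathbb CI+\mathbb RE$. We write $P_{\mathcal H}$ and $P_{\mathcal U}$ for the orthogonal projections onto them.

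For a fixed matrix $w$, the variables $\langle w,\Xi\rangle$ and $\langle w,i\Xi\rangle$ have mean zero. They are $O(\|w\|)$-Lipschitz functions of the underlying unitary matrix. Since $nV$ is of order $r^2$, concentration gives
$$\Pr\big(\|P_{\mathcal H}w\|>\gamma\|w\|\big)\le4e^{-c_*r^2} \tag{12}$$
for a sufficiently small $c_*>0$.

**Step 3: The run.** We define three scalar sequences, all zero for $t\le0$.

*Growth.* Let $\zeta_t=\lambda^t$ for $t>p$, and $\zeta_t=0$ otherwise. Put
$$y_t=\sum_jc_j\zeta_{t-j},\qquad f_t=\frac1\eta\Big(\sum_ja_j\zeta_{t-j}-\zeta_{t+1}\Big).$$
For $t<p$ both vanish. For $t\ge2p$ we have $y_t=\lambda^{t-p+1}c(\lambda)$ and $f_t=hy_t$.

*Seed.* Choose $v\ne0$ with $c(v)\ne0$. Let $\phi_t=\phi v^t$ for $1\le t\le2p$, and $\phi_t=0$ otherwise. Put $\psi_t=\sum_jc_j\phi_{t-j}$, and take $\phi>0$ so small that all $|\phi_t|,|\psi_t|\le1$. Then $\psi_t\ne0$ for $p\le t\le2p$, and $\psi_t=0$ for $t\ge3p$. In particular,
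$$\psi_t=0\quad\Longrightarrow\quad f_t=hy_t. \tag{13}$$

*Clock.* Let $(x_t,w_t)$ be the scalar run of (1) on the loss $h_0w^2/2-w$. Then $w_0=0$. Since $c_0\ne0$, induction shows that $w_t$ is a polynomial in $h_0$ of degree exactly $t-1$ for $t\ge1$. We can therefore choose a real $h_0$ with $|h_0-m|\le\sigma$ such that $w_0,\dots,w_N$ are distinct.

For a small $\delta>0$ and a large $\Lambda>0$, prescribe
$$X_t=\phi_tI+\delta\zeta_t\Pi+\Lambda x_tE,\qquad W_t=\psi_tI+\delta y_t\Pi+\Lambda w_tE.$$
These matrices satisfy Assumption 2, because $r_0+1\le r$ and $\|I\|=\varepsilon$. Split $W_t=Z_t+Y_t$, where
$$Z_t=\Big(\psi_t+\delta y_t\frac{r_0}n\Big)I+\Lambda w_tE\in\mathcal U,\qquad Y_t=\delta y_t\Xi\in\mathcal H.$$
The prescribed matrices form the run (1) provided that
$$\nabla L(W_t)=mW_t+\Lambda\big((h_0-m)w_t-1\big)E+B_t+\ell'U_t,\qquad U_t=\frac{\delta(f_t-my_t)}{\ell'}\,\Xi. \tag{14}$$
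Here $B_t\in\mathbb CI$ collects the remaining multiple of $I$. It depends on neither $\Pi$ nor $\Lambda$.

Restricting to the upper-left block shows that every matrix of rank at most $R$ is at distance at least
$$D_t=\Big|\psi_t+\delta y_t\frac{r_0}n\Big|\sqrt{n-R}$$
from $Z_t$. We claim that, for small $\delta$ and all large $r$,
$$\|U_t\|^2\le(1-3\gamma)\big(\|Y_t\|^2+D_t^2\big)\quad\text{for every }t. \tag{15}$$

If $\psi_t=0$, then (13) gives $\|U_t\|=|h-m|\,\|Y_t\|/\ell'$. Moreover,
$$D_t^2=\frac{r_0(n-R)}{n(n-r_0)}\|Y_t\|^2.$$
The fraction tends to $\varphi(\alpha)$, so (15) follows from (11).

There are fewer than $3p$ times with $\psi_t\ne0$. At those times $\|U_t\|^2=O(\delta^2r)$, while $D_t^2\ge|\psi_t|^2(\alpha-\chi)r/4$ for small $\delta$. So (15) holds there too, with $\delta$ independent of $r$ and $N$.

**Step 4: The loss.** Define the set
$$\mathcal V=\big\{W:\ \operatorname{rank}W\le R,\ \ \|P_{\mathcal H}(W-Z_t)\|\le\gamma\|W-Z_t\|\ \text{ for }0\le t\le N\big\}.$$
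Prescribe value $0$ and gradient $0$ on $\mathcal V$. At each $W_t$ with $0\le t\le N$, prescribe value $\frac12\langle U_t,Y_t\rangle$ and gradient $U_t$.

Condition (10) is trivial for two points of $\mathcal V$. For $W_t$ and $W\in\mathcal V$, put $w=W-Z_t$. The condition becomes
$$2|\langle U_t,w\rangle|\le\|Y_t-w\|^2-\|U_t\|^2.$$
Since $Y_t,U_t\in\mathcal H$, the right side minus the left side is at least
$$\|Y_t\|^2+\|w\|^2-\|U_t\|^2-2\gamma\|w\|\big(\|Y_t\|+\|U_t\|\big)\ge(1-2\gamma)\big(\|Y_t\|^2+\|w\|^2\big)-(1+\gamma)\|U_t\|^2.$$
This is nonnegative by (15) and $\|w\|\ge D_t$. The same inequality forces $U_t=0$ if $W_t\in\mathcal V$, so the prescriptions are consistent.

For two points $W_t,W_{t'}$ with $t\ne t'$, the left side of (10) does not depend on $\Lambda$, while the right side tends to infinity with $\Lambda$. Neither side depends on $\Pi$. Thus (10) holds for a large $\Lambda$ chosen independently of $\Pi$. Let $F$ be an extension of these data with $1$-Lipschitz gradient.

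Increase $\Lambda$ beforehand if necessary, so that the data with value $0$ and gradient $B_t/\sigma$ at the points $Z_t\in\mathcal U$ also satisfy (10). Let $H:\mathcal U\to\mathbb R$ be an extension of those data, chosen independently of $\Pi$. Define
$$L^\circ(W)=\frac m2\|W\|^2+\frac{h_0-m}2\langle E,W\rangle^2-\Lambda\langle E,W\rangle+\sigma H(P_{\mathcal U}W),\qquad L=L^\circ+\ell'F.$$

The map $W\mapsto\nabla L(W)-mW$ has Lipschitz constant at most $2\sigma+\ell'=\ell$, so Assumption 1 holds. Since $P_{\mathcal U}W_t=Z_t$, the gradients at the points $W_t$ are those in (14). The prescribed sequence is therefore the full fine-tuning run on $L$ through time $N$.

**Step 5: The optimizer cannot distinguish $L$ from $L^\circ$.** Fix the optimizer's random choices and run it on $L^\circ$. Its requests and its output $\widehat W_N$ do not depend on $\Pi$, and neither do the points $Z_t$. By (12) and a union bound, all requests and the output lie in $\mathcal V$, except with probability at most $4(Q+1)(N+1)e^{-c_*r^2}$.

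On $\mathcal V$, the losses $L$ and $L^\circ$ have the same values and gradients. Outside the exceptional event, the optimizer therefore produces the same output on $L$. With $w=\widehat W_N-Z_N$,
$$\|\widehat W_N-W_N\|^2\ge\|w\|^2-2\gamma\|w\|\|Y_N\|+\|Y_N\|^2\ge(1-\gamma^2)\|Y_N\|^2.$$
For $N\ge2p$,
$$\|Y_N\|=\varepsilon\,\delta\,|c(\lambda)|\,|\lambda|^{N-p+1}\sqrt{V/n},$$
and $V/n\to(\alpha-1)/\alpha^2>0$. After decreasing $c_*$, the error is at least $c_*\varepsilon\rho^N$.

By Fubini's theorem, some fixed $\Pi$ gives the same probability bound over the optimizer's random choices alone. ∎

### D.4 Proof of Corollary 1

Put $\Delta=\ell_*-m>0$, recall that $\eta=\eta_0(1-b)$, and let $\nu>1$ solve (4). A nonzero $z$ is a root of $a+\eta hc$ exactly when
$$z+b/z=1+b-\eta h.$$
As $h$ ranges over $|h-m|\le\ell_*$, the right side fills a disc of radius $\varrho=\eta\ell_*$. Its rightmost point is $1+b+\eta\Delta=\nu+b/\nu$. Hence $\nu_*\ge\nu$.

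The map $z\mapsto z+b/z$ sends $\{|z|>\nu\}$ outside the ellipse with semi-axes $A_\pm=\nu\pm b/\nu$. It remains to show that the disc lies within that ellipse. The quantity $A_-^2/A_+$ increases with $\nu\ge1$, so the step-size condition gives
$$\varrho\le\frac{(1-b)^2}{1+b}\le\frac{A_-^2}{A_+}.$$
The center $(A_+-\varrho,0)$ of the disc is thus inside the ellipse. For a boundary point $(A_+\cos\vartheta,A_-\sin\vartheta)$, put $u=1-\cos\vartheta$. Its squared distance from the center, minus $\varrho^2$, equals
$$u\big[(A_+^2-A_-^2)u+2(A_-^2-A_+\varrho)\big]\ge0.$$
So the disc is contained in the ellipse, and $\nu_*=\nu$. When $\mu=0$, the same argument with $\ell$ in place of $\ell_*$ gives $\nu(\ell)=1$.

Now let $\mu=0$ and $\eta_0\beta\le(1-b)/2$. Then $\ell_*\le\beta/\sqrt2$, so the step-size condition holds. Also,
$$\Delta=\frac\beta2\big(\sqrt{1+\omega^2}-1\big)=\big(1+O(r/R)\big)\frac{\beta r}{16R}.$$
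Equation (4) can be rewritten as
$$\nu-1=\eta_0\Delta\Big(1+\frac{b(\nu-1)}{(1-b)\nu}\Big)^{-1}.$$
It follows that $\nu-1\le\eta_0\Delta=O\big((1-b)r/R\big)$, and therefore $\log\nu=(1+O(r/R))\,\eta_0\Delta$. ∎
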